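# Exact approximation thresholds for nonnegative taxes and highway tolls with heterogeneous users

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the bilevel taxation model with nonnegative taxes, no congestion, and users whose sensitivity to price follows a fixed distribution $H$. Any distribution is allowed for which a single toll arc yields bounded revenue. Assuming P ≠ NP, we determine the best approximation ratio achievable in polynomial time. Under linear constraints on the taxes, it is the largest ratio between the least concave majorant of $H$ and $H$ itself, and one linear program approaches it. For otherwise unconstrained tolls on a multicommodity network, a uniform toll has the best worst-case ratio. With $K$ unit demands, $m$ toll arcs and a finite mean value of time, that ratio is $(c_H+o(1))\ln(Km)$, for an explicit constant $c_H$. Finally, for a class of smooth distributions that includes the lognormal, locating any local optimum is NP-hard.

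**Keywords:** Pricing. Networks. Bilevel. Value of time. Approximation.

## 1 Introduction

In the taxation model of Labbé, Marcotte and Savard [9], a leader taxes some activities and a follower responds by solving a linear program. In its main application, the activities are the arcs of a road network and the follower is a population of drivers who take shortest routes. That paper proves the problem NP-hard and ends with a proposal: replace the identical drivers by a continuum of classes that weigh money against time differently. Its authors expected the new problem to be smoother, though still nonconvex, and hoped that good local solutions would be easier to find.

Related models have since been studied in [8, 10], but we know of no result that measures how the distribution of classes affects the difficulty of the problem. We give that measure exactly. Throughout, taxes are nonnegative, there is no congestion, and the distribution $H$ is fixed. We require only that a single toll arc yield bounded revenue. Lower bounds assume P ≠ NP.

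We first treat the general model, where taxes obey linear constraints. The best approximation ratio is the largest factor by which the least concave majorant of $H$ exceeds $H$. In particular, the problem is convex on all instances exactly when $H$ is concave. The algorithm replaces $H$ by its majorant and solves one linear program. This step is in the spirit of Myerson's ironing [11], although the function ironed and the purpose are different.

We then turn to tolls on multicommodity networks. For identical users and one commodity, Roch, Savard and Marcotte [13] obtained the ratio $\frac12\log_2 m+1$, where $m$ is the number of toll arcs, and Briest et al. [4] proved hardness below 2. For $K$ commodities of unit demand, Briest, Hoefer and Krysta [5] showed that a uniform toll achieves a ratio of about $\ln(Km)$; see also [2]. The strongest published lower bound that we know of for this case has order $\log^{1-\varepsilon}(Km)$ and assumes that NP has no quasi-polynomial algorithms [6].

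We prove that, for unit demands and a finite mean value of time, the best ratio is $(c_H+o(1))\ln(Km)$. Here $c_H$ is the monopoly revenue from one unit of time, divided by the mean value of time. It equals 1 for identical users and $1/e$ for exponential values of time. We also find the exact constant ratio when the time savings per toll arc have bounded spread, and when individual tolls have lower and upper bounds.

These lower bounds come from one construction. It is NP-hard to distinguish networks where the leader can charge each commodity any price from networks where all commodities but one must face the same price. The approximation ratio thus becomes the value of third-degree price discrimination, a quantity studied in economics [3]. Our network uses the chain of clauses of [13]. The new feature is that two contradictory literals open a cheap route for the *other* commodities. The PCP theorem is not needed.

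Last, we consider local solutions. For linear bilevel programs, both recognizing [14] and finding [12] a local optimum are hard, and finding one is also hard for quadratic programs [1]. We show that it is NP-hard in the multiclass toll model whenever the revenue of a single arc is smooth with one nondegenerate peak. As in [1], the proof confines all local optima of a negative instance to a known set.

Section 2 deals with the general model and Section 3 with road pricing. Section 4 evaluates the constants on examples, and Section 5 states what remains open.

## 2 A multiclass taxation problem

Let $x$ and $y$ be the levels of the taxed and untaxed activities, and let $\Pi=\{(x,y):Ax+By\ge b\}$. The leader chooses a tax vector $T$ in a polyhedron $\Theta$ given by linear inequalities. All data are rational. A user of class $\alpha>0$ solves

$$\min_{(x,y)\in\Pi}\; cx+dy+\alpha\,Tx .$$

Ties are broken in favour of the leader, and $P_T(\alpha)$ denotes the resulting payment $Tx$. If fixed costs are times, then $1/\alpha$ is the user's value of time. Let $H(a)$ be the proportion of users with $\alpha\le a$, so that $H$ is right-continuous and $H(0)=0$. The leader's problem is

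$$\text{(MTAX)}\qquad \mathrm{OPT}=\sup_{T\in\Theta}R(T),\qquad R(T)=\int P_T(\alpha)\,dH(\alpha).$$

Define

$$r(a)=\frac{H(a)}a,\qquad r^*=\sup_{a>0}r(a),\qquad \bar v=\int\frac{dH(\alpha)}{\alpha}=\int_0^\infty\frac{H(a)}{a^2}\,da .$$

Selling one unit of time at price $1/a$ earns $r(a)$. Hence $r^*$ is the monopoly revenue, $\bar v$ is the mean value of time, and $0<r^*\le\bar v\le\infty$. Two assumptions hold throughout.

**Assumption 1** *The set $\Pi$ is bounded, satisfies $x\ge0$, and contains a point with $x=0$. The set $\Theta$ is nonempty and satisfies $T\ge0$.*

**Assumption 2** *The number $r^*$ is finite.*

The distribution is not part of the input. An algorithm may contain finitely many rational constants that depend on $H$ and on the desired guarantee. It has *ratio* $\rho$ if it returns $T\in\Theta$ with $R(T)\ge\mathrm{OPT}/\rho$. A class of instances has *threshold* $\rho\in[1,\infty]$ if every ratio above $\rho$ is achievable in polynomial time, while no ratio in $[1,\rho)$ is, unless P = NP.

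Set $g(T)=\min_\Pi\{(c+T)x+dy\}$ and $\gamma_T(\alpha)=g(\alpha T)-g(0)$. Let $\pi=\min\{dy:(0,y)\in\Pi\}-g(0)$ be the total saving offered by the taxed activities.

**Lemma 1** *For each $T\ge0$ there are finitely many distinct breakpoints $\beta_i>0$ and weights $\mu_i>0$ such that*

$$\gamma_T(\alpha)=\sum_i\mu_i\min\{\alpha,\beta_i\},\qquad R(T)=\sum_i\mu_iH(\beta_i)\le r^*\pi .$$

*Proof.* On $[0,\infty)$, the function $\gamma_T$ is the minimum of finitely many affine functions with nonnegative slopes. It vanishes at 0 and is at most $\pi$. It therefore has the stated form, with $\sum_i\mu_i\beta_i\le\pi$. The payment $P_T(\alpha)$ is the largest active slope. This is the left derivative of $\gamma_T$, namely the sum of the $\mu_i$ with $\alpha\le\beta_i$. Integrate, and use $H(\beta_i)\le r^*\beta_i$. □

We say that an instance has *inertia* $a_0\ge0$ if, for every $T\in\Theta$, all breakpoints of $\gamma_T$ are at least $a_0$. In other words, under every admissible tax, all users with $\alpha\le a_0$ pay the same amount. Every instance has inertia 0.

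Let $H_0$ equal $H$ on $[a_0,\infty)$ and zero elsewhere. Let $\hat H$ be the least concave majorant of $H_0$ on $[0,\infty)$, and put

$$\sigma(H,a_0)=\sup\{\hat H(a)/H(a):a\ge a_0,\ a>0\}.$$

A quotient with zero denominator counts as $+\infty$.

**Theorem 1** *The instances of MTAX with inertia $a_0$ have threshold $\sigma(H,a_0)$. Each larger ratio is achieved by solving one linear program. The lower bound holds when the follower seeks a shortest path in a series-parallel network.*

*Proof. Algorithm.* Assume that $\sigma=\sigma(H,a_0)$ is finite and fix $\delta\in(0,1)$. The function $\hat H$ is concave, nondecreasing and at most $\min\{r^*a,1\}$. It tends to 1 at infinity, and $\hat H(a)/a$ has a finite positive limit at 0. Interpolate $\hat H$ at 0 and at a sufficiently fine and wide finite set of rationals $\alpha_j$, and extend the result by a constant. After rounding coefficients down, we obtain

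$$G(a)=\sum_jw_j\min\{a,\alpha_j\},\qquad (1-\delta)\hat H\le G\le\hat H,$$

with rational $w_j\ge0$. By Lemma 1,

$$S(T):=\sum_jw_j\gamma_T(\alpha_j)=\sum_i\mu_iG(\beta_i).$$

All breakpoints are at least $a_0$, so

$$(1-\delta)R(T)\le S(T)\le\sigma R(T)\qquad\forall\,T\in\Theta. \tag{1}$$

Up to a constant, $S(T)$ equals $\sum_jw_jg(\alpha_jT)$, which is concave and bounded above. By duality, it is maximized by the linear program

$$\max_{T,\lambda}\ \sum_jw_j\lambda^jb\quad\text{subject to}\quad \lambda^jA=c+\alpha_jT,\quad\lambda^jB=d,\quad\lambda^j\ge0,\quad T\in\Theta .$$

By (1), its solution has ratio $\sigma/(1-\delta)$.

*Lower bound.* Let $1\le\rho<\sigma$. The majorant $\hat H$ is the supremum of the chords of $H_0$. Hence there are $0\le a_-<a<a_+$ and $\theta\in(0,1)$ with $a\ge a_0$ and

$$a=\theta a_-+(1-\theta)a_+,\qquad \theta H(a_-)+(1-\theta)H(a_+)>\rho H(a). \tag{2}$$

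We may take $a_-=0$ or $a_-\ge a_0$, because a chord of $H_0$ that starts below $a_0$ only rises when its left end moves to 0. We may also take all four numbers rational. To do so, slightly increase $a_+$ and any nonzero $a_-$, and slightly decrease $\theta$. Then $a$ increases slightly, and (2) persists by right-continuity.

Consider a unit demand with three parallel routes:

| route | fixed cost | toll |
|---|---|---|
| 1 | $0$ | $1$ |
| 2 | $\theta a_-$ | $p$ |
| 3 | $a$ | $0$ |

Here $\gamma(\alpha)=\min\{\alpha,\ \theta a_-+p\alpha,\ a\}$. The revenue $W(p)$ is at most 1 and satisfies

$$W(1-\theta)>\rho H(a),\qquad W(p)=H(a)\ \text{ if }p\ge1,\qquad W(p)\le H(a)+p. \tag{3}$$

The first relation follows from (2) and Lemma 1, since for $p=1-\theta$ we have $\gamma(\alpha)=\theta\min\{\alpha,a_-\}+(1-\theta)\min\{\alpha,a_+\}$. The second holds because $\gamma(\alpha)=\min\{\alpha,a\}$ when $p\ge1$. The third holds because only users with $\alpha\le a$ take route 1.

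Now take a formula in conjunctive normal form. Build route 2 from an arc with fixed cost $\theta a_-$ and toll $1-\theta$, followed by one bundle of parallel toll arcs per clause. Each bundle has one arc of fixed cost zero per literal. The set $\Theta$ fixes the two tolls $1$ and $1-\theta$. It also requires $T\ge0$, and $T_e+T_f\ge1$ whenever $e$ and $f$ are complementary literals.

If the formula is satisfiable, charge 0 on true literals and 1 on false ones, which gives $p=1-\theta$. Otherwise every path through the bundles contains complementary literals, so $p\ge1$ throughout $\Theta$. By (3), an algorithm of ratio $\rho$ returns tolls with $p<1$ exactly when the formula is satisfiable.

It remains to check the inertia. The last breakpoint is at least $a$, since $\gamma(\alpha)\le\alpha$. Any other breakpoint requires $a_->0$ and equals $\theta a_-/(1-p)$. This is at least $a_-\ge a_0$, because $p\ge1-\theta$. □

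**Corollary 1** *The revenue is concave on every instance if and only if $H$ is concave. If $H$ is not concave, MTAX has no polynomial approximation scheme unless P = NP.*

*Proof.* If $H$ is concave, then $\sigma(H,0)=1$, and (1) shows that $R$ is a pointwise limit of concave functions. Otherwise $\sigma(H,0)>1$, and Theorem 1 applies. Moreover, one toll arc that saves one unit of time earns $F(p)=pH(1/p)$. Since $H(a)=aF(1/a)$, concavity of $F$ would imply that of $H$. □

## 3 A multiclass road pricing model

### 3.1 The model and the uniform toll

Consider a directed network with nonnegative fixed costs, $m$ toll arcs and $K$ commodities. Commodity $k$ has origin $s_k$, destination $t_k$, demand $D_k$ and at least one toll-free route. Routes are simple paths. The users of each commodity are distributed according to $H$, and class $\alpha$ minimizes fixed cost plus $\alpha$ times toll. Unless stated otherwise, the only constraint is $T\ge0$. We call this special case MTOP.

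Let $\beta_i,\mu_i$ now refer to the vector $\mathbf 1$ of unit tolls. They can be computed in polynomial time: find, for each commodity and each $j\le m$, the cheapest route with at most $j$ toll arcs, and take lower envelopes. For large $\alpha$ all routes chosen are toll-free, so $\sum_i\mu_i\beta_i=\pi$. We ignore the trivial case $\pi=0$. By Lemma 1, the uniform toll $t>0$ earns

$$R(t\mathbf 1)=\sum_i\mu_i\,tH(\beta_i/t)=\sum_i\mu_i\beta_i\,r(\beta_i/t). \tag{4}$$

The *spread* of the instance is $\max_i\beta_i/\min_i\beta_i$. For identical users, it compares the uniform toll beyond which nobody pays with the one beyond which users begin to change routes.

### 3.2 A network that hides price discrimination

Take a formula in conjunctive normal form with at least one negative literal. Replace each negative literal $\neg z$ by a new variable $z'$, and add the clause $\neg z\vee\neg z'$. Satisfiability is preserved, and each clause is now entirely positive or entirely negative. Number the clauses $1,\dots,n$, negative clauses first. A *conflict* is a pair $(e,f)$ formed by a positive and a negative occurrence of the same variable. There is at least one conflict, and $n\ge2$.

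Let $M>0$. A *block* has nodes $o_0,\dots,o_n$ and the following arcs.

- For each occurrence $e$ of a literal in clause $q$, there is a toll arc $e$ of fixed cost 0, with endpoints of its own. A free arc of cost $M$ leads from $o_{q-1}$ to its tail. A free arc of cost 0 leads from its head to $o_q$.
- For each conflict $(e,f)$, a free arc of cost 0 leads from the head of $e$ to the tail of $f$.

Take $K\ge2$ disjoint blocks and connect commodity $k$ by the following free arcs.

- In block $k$, join $s_k$ to $o_0$ and $o_n$ to $t_k$, at cost 0.
- In every other block, join $s_k$ to the tail of each positive occurrence at cost $nM$. Join the head of each negative occurrence to $t_k$ at cost 0.

No arc leads from a block to an origin, and none leaves a destination. Each route therefore stays in one block.

In block $k$, a route of commodity $k$ must visit $o_0,\dots,o_n$. It cannot use a conflict arc, since such an arc leads to an earlier clause and would force a second visit to some $o_q$. The route thus selects one literal per clause and has fixed cost $nM$.

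In any other block, the route either crosses exactly the two toll arcs of a conflict, at fixed cost $nM$, or has fixed cost at least $(n+1)M$.

Define the *price* $p_k$ as the smallest toll on a route of commodity $k$ with fixed cost $nM$. Let $\Phi_j$ be the smallest toll of a selection of one literal per clause in block $j$. Let $\Gamma_j$ be the smallest value of $T_e+T_f$ over the conflicts of that block. Then

$$p_k=\min\Big\{\Phi_k,\ \min_{j\ne k}\Gamma_j\Big\}.$$

Call $T$ *flat* if all the prices, with at most one exception, are equal. This can be tested in polynomial time.

**Lemma 2** *(a) The uniform toll $t$ gives every commodity the price $2t$.*

*(b) If the formula is satisfiable, every nonnegative vector $(p_1,\dots,p_K)$ is the price vector of some $T\ge0$.*

*(c) If it is unsatisfiable, every $T\ge0$ is flat.*

*Proof.* (a) We have $\Gamma_j=2t\le nt=\Phi_k$.

(b) Fix a satisfying assignment and select one true literal per clause. In block $k$, charge $p_k$ on the first selected arc, zero on the other selected arcs, and $\max_jp_j$ on all remaining toll arcs. Then $\Phi_k=p_k$. Every conflict contains a false, hence unselected, literal. Thus every $\Gamma_j$ is at least $p_k$.

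(c) Every selection contains a conflict. As tolls are nonnegative, $\Gamma_k\le\Phi_k$ for all $k$. Let $j$ minimize $\Gamma_j$. Then $p_k=\Gamma_j$ for every $k\ne j$. □

We use the lemma as follows. Suppose that, for satisfiable formulas, every flat vector earns less than $\mathrm{OPT}/\rho$. An algorithm of ratio $\rho$ then returns a flat vector exactly when the formula is unsatisfiable. It therefore decides satisfiability, and we never need to evaluate $H$.

In the next two subsections, commodity $k$ receives a free arc $(s_k,t_k)$ of cost $nM+\tau_k$, where $0<\tau_k<M$. Routes of fixed cost $(n+1)M$ or more are then never used. Class $\alpha$ pays $p_k$ if $\alpha p_k\le\tau_k$, and nothing otherwise. With $\omega_k=D_k\tau_k$, the revenue is $\sum_k\omega_kr(\tau_k/p_k)$, where terms with $p_k=0$ vanish. Consequently

$$\mathrm{OPT}=r^*\sum_k\omega_k\qquad\text{if the formula is satisfiable,} \tag{5}$$

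$$R(T)\le\sup_{t>0}\sum_k\omega_kr(\tau_k/t)+r^*\max_k\omega_k\qquad\text{if }T\text{ is flat.} \tag{6}$$

By Lemma 2(a), the breakpoints of $\gamma_{\mathbf 1}$ are the numbers $\tau_k/2$. The spread is therefore $\max_k\tau_k/\min_k\tau_k$.

### 3.3 The case of bounded spread

For $\kappa\ge1$, define

$$U(H,\kappa)=\inf\ \sup_{t>0}\ \sum_i\omega_i\,r(\tau_i/t).$$

The infimum ranges over finite lists of values $\tau_i\in[1,\kappa]$ with positive shares $\omega_i$ of sum 1. Since $H$ is nondecreasing,

$$r(a')\ge(a/a')\,r(a)\qquad\text{whenever }a'\ge a. \tag{7}$$

In particular, $U(H,\kappa)\ge r^*/\kappa$.

**Theorem 2** *The instances of MTOP with spread at most $\kappa$ have threshold $r^*/U(H,\kappa)$. Each larger ratio is achieved by a uniform toll.*

*Proof. Algorithm.* Write $U=U(H,\kappa)$ and fix a rational $\delta\in(0,1)$. Scale costs and demands so that $\min_i\beta_i=1$ and $\pi=1$. Consider the list of values $\beta_i$ with shares $\mu_i\beta_i$.

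Round each value down to one of the $L$ powers of $1+\delta$ in $[1,\kappa]$, and merge equal values. Then round each share down to a multiple of $\delta/L$. The total share remains at least $1-\delta$.

Only finitely many rounded lists can occur. For each one, the algorithm stores a rational $t$ at which the sum in the definition of $U$ is at least $(1-\delta)^2U$. A rational choice exists because, by (7), a small decrease of $t$ loses little. By (4) and (7), this toll earns at least $(1-\delta)^2U/(1+\delta)$ on the given instance. By Lemma 1, $\mathrm{OPT}\le r^*$.

*Lower bound.* Let $1\le\rho<r^*/U$, and choose a list whose supremum is less than $r^*/\rho$. By (7), this remains true when its values are rounded slightly down to rationals in $[1,\kappa]$. Since $r$ is bounded, it also remains true when the shares are approximated by multiples of $1/K$, for large $K$. Allowing repeated values, we obtain rationals $\tau_1,\dots,\tau_K\in[1,\kappa]$ with

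$$\sup_{t>0}\frac1K\sum_kr(\tau_k/t)+\frac{r^*}K<\frac{r^*}\rho .$$

Use the network of Section 3.2 with $D_k=1/(K\tau_k)$. Its spread is at most $\kappa$. By (5) and (6), if the formula is satisfiable, every flat vector earns less than $\mathrm{OPT}/\rho$. □

**Corollary 2** *Suppose that $h_0=\lim_{a\downarrow0}H(a)/a$ exists. The class of all instances of MTOP has threshold $r^*/h_0$, read as $\infty$ when $h_0=0$. The same holds if nonnegative lower bounds on tolls are allowed.*

*Proof.* If $h_0>0$, choose $t$ above all lower bounds and so large that $r(\beta_i/t)\ge(1-\delta)h_0$ for every $i$. By (4), it earns at least $(1-\delta)h_0\pi$.

Conversely, $r(a)\le h_0+\delta$ outside some compact subinterval of $(0,\infty)$. Take the values $2,4,\dots,2^J$ with equal shares. The number of terms $r(2^j/t)$ above $h_0+\delta$ is bounded independently of $t$ and $J$. Hence $U(H,2^J)\le h_0+2\delta$ for large $J$, and Theorem 2 applies. □

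### 3.4 The case of unit demands

For the usual distributions of the value of time, $\bar v$ is finite and no constant ratio is possible. We now determine how the best ratio grows.

**Theorem 3** *Assume $\bar v<\infty$. Consider the instances of MTOP with unit demands, and let $N=Km$. For every $\varepsilon>0$:*

*(a) a uniform toll computable in polynomial time has ratio $(r^*/\bar v+\varepsilon)\ln N$ for all large $N$;*

*(b) unless P = NP, no polynomial algorithm has ratio $(r^*/\bar v-\varepsilon)\ln N$ for all large $N$.*

*Proof.* Fix a small rational $\delta>0$.

(a) Choose $Z>1$ and a nonnegative, nondecreasing, right-continuous step function $\tilde H\le H$, with finitely many steps and rational data, such that

$$\int_{1/Z}^Z\tilde H(a)\,a^{-2}\,da\ge(1-\delta)\bar v .$$

The algorithm maximizes $\tilde R(t)=\sum_i\mu_i\,t\tilde H(\beta_i/t)$, which is at most $R(t\mathbf 1)$. It suffices to try $t=\beta_i/a$ for each $i$ and each jump point $a$ of $\tilde H$.

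The slopes of $\gamma_{\mathbf 1}$ count crossings of toll arcs. Thus the $\mu_i$ are positive integers with sum at most $N$. It follows that every $\beta_i$ is at most $\pi$, and that the breakpoints below $\delta\pi/N$ contribute at most $\delta\pi$ to $\sum_i\mu_i\beta_i$. Substituting $a=\beta_i/t$ for each remaining breakpoint gives

$$\int_{\delta\pi/(NZ)}^{\pi Z}\tilde R(t)\,\frac{dt}t\ \ge\ (1-\delta)^2\,\bar v\,\pi .$$

Hence $\max_t\tilde R(t)\ge(1-\delta)^2\bar v\pi/\ln(NZ^2/\delta)$. Compare this with $\mathrm{OPT}\le r^*\pi$.

(b) Let the formula of Section 3.2 have $\ell$ occurrences of literals. Use $J=\lceil\delta^{-2}\rceil\lceil\log_2\ell\rceil$ blocks, with $M=2$ and

$$D_1=1,\qquad D_{j+1}=\lceil(1+\delta)D_j\rceil,\qquad\tau_j=1/D_j .$$

Every $\omega_j$ equals 1. If the formula is satisfiable, then $\mathrm{OPT}=r^*J$.

Fix $t>0$ and put $a_j=\tau_j/t$. The intervals $[a_j,(1+\delta)a_j)$ are disjoint. The integral of $H(a)/a^2$ over the $j$th one is at least $r(a_j)\,\delta/(1+\delta)$. Therefore $\sum_jr(a_j)\le(1+\delta)\bar v/\delta$. By (6) and $r^*\le\bar v$, a flat vector earns at most $(1+2\delta)\bar v/\delta$.

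Now replace commodity $j$ by $D_j$ commodities of unit demand, each with its own origin joined to $s_j$ by a free arc of cost 0. Revenues are unchanged, and flatness still refers to the $J$ original prices. By induction, $D_j\le((1+\delta)^j-1)/\delta$. The number of commodities is thus $K\le(1+\delta)^{J+1}/\delta^2$, which is polynomial in $\ell$.

Since $m=J\ell$ and $\ln\ell\le\delta^2J$, we have for large $\ell$

$$\ln N\le\delta J+\ln\ell+\ln J+\ln(2/\delta^2)\le(1+2\delta)\,\delta J .$$

For satisfiable formulas, OPT therefore exceeds every flat revenue by a factor of at least

$$\frac{r^*\,\delta J}{(1+2\delta)\,\bar v}\ \ge\ \frac{r^*}{\bar v}\cdot\frac{\ln N}{(1+2\delta)^2}.$$

For small $\delta$, this is larger than $(r^*/\bar v-\varepsilon)\ln N$. □

**Remark:** Part (b) does not depend on ties between routes. Add $\eta2^{-i}$ to the fixed cost of the $i$th arc. For a small $\eta$ of polynomial bit length, all routes of a commodity have distinct fixed costs. For each $T$, all but finitely many classes then have a unique best route.

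The function $g$ increases by at most $K\eta$. Comparing difference quotients over $[(1-\delta)\alpha,\alpha]$ shows that the new payment of class $\alpha$ is at most $P_T((1-\delta)\alpha)+K\eta/(\delta\alpha)$. The new revenue $R^\eta$ thus satisfies

$$R^\eta(T)\le\frac{R((1-\delta)T)}{1-\delta}+\frac{K\eta\bar v}\delta ,$$

and the same holds with $R$ and $R^\eta$ exchanged. Scaling preserves flatness, so the gap survives.

### 3.5 The case of bounds on individual tolls

The lower bound of Theorem 1 used constraints that link different tolls. With several commodities, bounds on individual tolls are enough.

**Theorem 4** *If each toll is confined to an interval $l_e\le T_e\le u_e$, with $0\le l_e\le u_e\le\infty$, then MTOP has threshold $\sigma(H,0)$.*

*Proof.* Theorem 1 gives the algorithm. Let $1\le\rho<\sigma(H,0)$, and take $a$, $a_-$, $\theta$ and $W$ as in its proof. Use $K$ blocks with $M>aK^K$. Give commodity $k$ the demand $K^{-k}$ and two further arcs from $s_k$ to $t_k$:

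- an arc of fixed cost $nM-\theta a_-K^k$, whose toll is fixed at $K^k$;
- a free arc of cost $nM+(a-\theta a_-)K^k$.

Tolls inside the blocks need only be nonnegative, and $p_k$ still denotes the price through the blocks. Up to an additive constant, commodity $k$ faces the three routes of Theorem 1, scaled by $K^k$. It contributes $W(p_k/K^k)$ to the revenue.

If the formula is satisfiable, Lemma 2(b) gives $\mathrm{OPT}\ge K\,W(1-\theta)$. Now let $T$ be flat, with common price $p$. At most one index $k$ has $p/K^k\in(1/K,1)$, and at most one has $p_k\ne p$. Each of these contributes at most 1. By (3), every other commodity contributes at most $H(a)+1/K$. Hence $R(T)\le KH(a)+3$. Since $W(1-\theta)>\rho H(a)$, this is less than $\mathrm{OPT}/\rho$ when $K$ is a large constant. □

### 3.6 Local solutions

We finally drop all requirements on revenue and ask only for a local optimum. Recall that $F(p)=pH(1/p)$, and set $F(0)=0$.

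**Assumption 3** *The function $F$ is twice continuously differentiable on $(0,\infty)$. For some $p^*>0$, we have $F'>0$ on $(0,p^*)$, $F'<0$ on $(p^*,\infty)$, and $F''(p^*)<0$.*

This holds for lognormal and exponential values of time. It excludes the trivial local optima at which tolls are so high that nobody pays.

**Theorem 5** *Under Assumption 3, it is NP-hard to find a vector within $\ell_\infty$-distance $m^{-6}$ of a local maximizer of MTOP. This holds even if a global maximizer exists, each route has at most one toll arc, and each commodity has access to at most two toll arcs.*

*Proof.* Fix a rational $\kappa>1$ such that $F''<0$ on $[p^*/\kappa,\kappa p^*]$. Each commodity will have one or two routes of fixed cost zero, each through a single toll arc. It also has a free arc, of cost 1 (type $-$) or $\kappa$ (type $+$). If its cheapest toll is $t$, it pays $F_-(t)=F(t)$ or $F_+(t)=\kappa F(t/\kappa)$ per unit of demand.

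Both functions have their peak in $I=[p^*,\kappa p^*]$. Projecting the tolls onto $I$ does not decrease the revenue, which is continuous, so a global maximizer exists. On $I$, define

$$\psi(t)=\frac{-F_-'(t)}{F_+'(t)-F_-'(t)} .$$

On this interval $-F_-'$ is nonnegative and increasing, while $F_+'$ is nonnegative and decreasing. They do not vanish together. Hence $\psi$ is increasing and Lipschitz.

*The instance.* We reduce from CLIQUE [7]. Given a graph on a set $V$ of $n$ vertices and an integer $1\le\ell\le n$, create one toll arc for each element of $X=V\cup\{o\}$. For $S\subseteq V$, let $\nu(S)$ count the nonadjacent pairs in $S$, and set

$$q(S)=|S|\,(2|S|-2\ell+1)-2n^2\nu(S),$$

$$q(S\cup\{o\})=q(S)-q(V)-7n^4(n-|S|).$$

On subsets of $V$ we have $|q|\le3n^4$. It follows that $q(\emptyset)=q(X)=0$, that $q>0$ on cliques of size at least $\ell$, and that $q<0$ on all other subsets of $X$.

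In the indicator variables of a subset of $X$, the function $q$ is a multilinear polynomial of degree two, with integer coefficients and no constant term. For each nonzero monomial, create a commodity with access to the corresponding toll arcs. Its demand is the absolute value of the coefficient, and its type is the sign. For each toll arc, add one commodity of each type, with unit demand and access to that arc alone.

Let $D_\pm(S)$ be the total demand of the commodities of type $\pm$ whose toll arcs all lie in $S$. Then $D_+(S)-D_-(S)=q(S)$. The total demand $\Delta$ is $O(n^5)$.

*Local maximizers.* Let $T$ be a local maximizer, with distinct toll values $t_1>\dots>t_z$. Put $S_0=\emptyset$, $S_i=\{e:T_e\ge t_i\}$ and $d_i^\pm=D_\pm(S_i)-D_\pm(S_{i-1})\ge1$. Then

$$R(T)=\sum_i\big(d_i^+F_+(t_i)+d_i^-F_-(t_i)\big),$$

and this formula remains valid under small changes of the $t_i$. Raising $t_i$ is profitable if $t_i\le p^*$, and lowering it is profitable if $t_i\ge\kappa p^*$. So each $t_i$ is interior to $I$, and stationarity gives

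$$\psi(t_i)=\frac12+\frac{q(S_i)-q(S_{i-1})}{2(d_i^++d_i^-)} . \tag{8}$$

Suppose that there is no clique of size $\ell$. If $z\ge2$, then $q(S_1)<0$ and $q(S_{z-1})<0$. By (8), $\psi(t_1)<\frac12<\psi(t_z)$, which contradicts the monotonicity of $\psi$. Hence all tolls are equal.

Suppose instead that $Q$ is a clique of size $\ell$. If $z=1$, then (8) gives $F_+'(t_1)=-F_-'(t_1)>0$. Raising the tolls on $Q$ then increases the revenue at the rate $q(Q)F_+'(t_1)>0$, which is impossible. Thus $z\ge2$ and $q(S_1)\ne0$. The integers $q(S_i)-q(S_{i-1})$ sum to zero, so one is positive and another is negative. By (8), two values $\psi(t_i)$ differ by at least $1/\Delta$. Since $\psi$ is Lipschitz, two tolls differ by $\Omega(n^{-5})$.

As $m=n+1$, a vector within $m^{-6}$ of $T$ separates the two cases for large $n$. □

## 4 Numerical examples

Table 1 evaluates the constants for six populations. Its numerical columns give the coefficient of $\ln(Km)$ in Theorem 3, the threshold for unconstrained tolls in Corollary 2, and the threshold for constrained tolls in Theorems 1 and 4. A dash means that $\bar v$ is infinite.

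| population | $r^*/\bar v$ | $r^*/h_0$ | $\sigma(H,0)$ |
|---|---|---|---|
| identical users | $1$ | $\infty$ | $\infty$ |
| $1/\alpha$ uniform on $[0,1]$ | $1/2$ | $\infty$ | $\infty$ |
| $1/\alpha$ exponential | $1/e$ | $\infty$ | $\infty$ |
| $H(a)=(a+a^2)/2$ on $[0,1]$ | – | $2$ | $2$ |
| $\alpha$ uniform on $[0,1]\cup[2,3]$ | – | $1$ | $3/2$ |
| $\alpha$ exponential | – | $1$ | $1$ |

Table 1: The constants for six populations.

The benefit of heterogeneity can be much larger on instances with positive inertia. For an exponential value of time with mean 1, we have $H(a)=e^{-1/a}$. If $a_0\le1$, the majorant equals $a/e$ on $[0,1]$ and $H$ beyond. Instances with inertia $1/2$ therefore have threshold $e/2\approx1.36$. For identical users with the same mean value of time, no constant ratio is possible on these instances.

Heterogeneity also helps when the spread is small. For identical users, the usual equal-revenue calculation gives $r^*/U=1+\ln\kappa$, about 1.69 for $\kappa=2$. If the value of time is uniform on $[0,1]$, then $r(\tau/t)=(t/\tau)\max\{1-t/\tau,0\}$ and $r^*=1/4$. Optimizing $t$ and applying Kantorovich's inequality gives $U(H,2)\ge2/9$. Equality holds for the values 1 and 2 with shares $1/3$ and $2/3$. The threshold thus falls to $9/8$.

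## 5 Conclusion and extensions

For nonnegative taxes without congestion, we have measured what a continuum of user classes does for the leader's algorithm. Under constraints on taxes, the answer depends on how far the distribution is from concave. For unconstrained tolls with unit demands and a finite mean value of time, heterogeneity multiplies the best logarithmic ratio by exactly $r^*/\bar v$, and a uniform toll already collects this gain. Under Assumption 3, locating a local optimum is NP-hard.

Four restrictions remain. Subsidies are not covered, since Lemmas 1 and 2(c) use nonnegative tolls. Congestion would couple the classes and invalidate Lemma 1. The lower bounds of Section 3 use several commodities, and we have not determined the corresponding constants for a single one. Finally, Theorem 5 relies on routes of equal fixed cost, unlike Theorem 3. The complexity of finding a local optimum when all such ties are absent is left open.
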